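# Reanalyze Without a Known Order: Polylogarithmically Many Searches per State in Deterministic Tabular Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

MuZero-style agents refresh their targets by searching again from stored states, and ReZero lowers this cost by visiting each trajectory in reverse. If the environment is acyclic and its order is known, one exact search per state determines every value. Otherwise, the standard bound is about $H=1/(1-\gamma)$ searches per state.

We show that this factor can be made polylogarithmic for single-agent deterministic environments with $n$ states and arbitrarily many actions. In our model a search has fixed depth, evaluates its leaves with a table chosen by the algorithm, and returns only its root value. A randomized algorithm computes all optimal values within $\varepsilon$, with high probability, using $n\cdot\mathrm{polylog}(n,H,1/\varepsilon)$ searches in expectation. It needs no predecessor information. It also tolerates an adversarial error of $\varepsilon/(H\cdot\mathrm{polylog})$ in every search. The number of searches and the error tolerance are both optimal up to polylogarithmic factors. The main tool is a randomly aborted forward exploration that moves values backward through an unknown graph. The logarithmic exponent is large, so this is a complexity result rather than a practical method.

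## 1 Introduction

MuZero (Schrittwieser et al., 2020) combines tree search with a learned deterministic model. Its *reanalyze* step (Schrittwieser et al., 2021) returns to old states and searches from them with the latest value function. A search carries information only as far as its depth, so distant rewards reach a state through many rounds of reanalysis.

ReZero (Xuan et al., 2024) makes this cheaper. It periodically reanalyzes the whole buffer, runs through each trajectory in reverse, and passes each root value to the preceding search. Its analysis concerns visit counts at one root. The design suggests a broader question:

> With the best possible ordering and reuse, how many searches are needed to make all values correct?

When successors can always be searched first, the answer is one per state. Two things prevent this in general. The environment has cycles, so there may be no such order. In addition, search only looks forward. When a value changes, the agent does not know which states can profit from the change, and the best plans need not follow stored trajectories.

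The immediate bounds are $O(nH\log(H/\varepsilon))$ searches by value iteration, or about $n^2$ searches by learning the best plan between every pair of states. We prove that near-linear cost is possible when the dynamics are deterministic. Throughout, there is one agent, the state set is finite, and the algorithm may choose the table of leaf values for each search. Our contributions are:

- We give a randomized procedure that propagates values backward using only forward searches, at polylogarithmic average cost per state.
- We use it to compute discounted optimal values within $\varepsilon$ with $n\cdot\mathrm{polylog}(n,H,1/\varepsilon)$ expected searches. Each search may err adversarially by $\varepsilon/(H\cdot\mathrm{polylog})$ (Theorem 1). Both bounds are optimal up to polylogarithmic factors (Proposition 3).
- With exact searches, we compute exact distances to a goal set with a near-linear expected number of queries, for polynomially bounded integer costs of either sign and no negative cycle (Theorem 2).

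## 2 Related Work

### 2.1 Reanalyze and Update Order

Several methods choose the order of value updates. Prioritized sweeping (Moore & Atkeson, 1993) and topological value iteration (Dai et al., 2011) use an explicit transition graph. Episodic backward update (Lee et al., 2019) and ReZero follow recorded trajectories. Our algorithm is given neither.

Goyal & Grand-Clément (2023) and Lee & Ryu (2023) prove lower bounds of the value-iteration type for methods that satisfy a span condition. Our algorithm lies outside that class. Chen et al. (2024) find fixed points of arbitrary sup-norm contractions with a number of queries polynomial in the dimension and logarithmic in the accuracy. Each of their queries evaluates the whole map, which costs $n$ searches here.

### 2.2 Shortest Paths and Query Complexity

An explicit deterministic MDP with $m$ transitions can be solved in $O(mn)$ time (Madani et al., 2010), or approximately in $\tilde O(m+n^{1.5})$ time (Jiang et al., 2025). These algorithms read all transitions, which can take $n^2$ searches in our model.

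A search is a weighted version of the *demand query* of Nisan (2019), who computes a maximum bipartite matching with $O(n^{3/2})$ such queries. Blikstad et al. (2022) obtain near-linear bounds for matching with queries to arbitrary edge sets, and for negative-weight shortest paths in two-party communication. Both of those models can locate a violated constraint anywhere in the graph cheaply. A search inspects only one state. We know of no earlier near-linear bound in the single-state model for the problems in Theorems 1 and 2.

Our recursion follows the framework of Bernstein et al. (2022) for negative weights. More specifically, its decomposition into at most three overlapping sets is that of Li (2025); see also Haeupler et al. (2026). These algorithms explore edges in both directions and know their weights exactly. Our task is to remove both requirements.

The exploration procedure also has known ingredients: region growing (Leighton & Rao, 1999), the heuristic update of Adaptive A* (Koenig & Likhachev, 2005), and randomly truncated graph search (Chazelle et al., 2005). We show that together they contract the total value error, even under adversarial search errors.

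## 3 Preliminaries

### 3.1 Reanalyze as a Query Problem

Let $X$ be a known set of $n\ge2$ states. A *plan* is an action sequence of a fixed length. It leads deterministically from one state to another, and there may be arbitrarily many plans. Let $\gamma\in(0,1)$ be the discount over one plan, and put $H=1/(1-\gamma)$.

Let $r(s,t)\in[0,1]$ be the best reward of a plan from $s$ to $t$, with $r(s,t)=-\infty$ if there is none. Every state has at least one plan. The lookahead operator is

$$(TV)(s)=\max_{t\in X}\{r(s,t)+\gamma V(t)\},$$

and its fixed point is $V^*\in[0,H]^X$. The model also covers a larger deterministic environment in which each leaf is assigned to one of $n$ representative states. In that case $V^*$ is the value of the aggregated problem.

The algorithm knows $\gamma$ but not $r$. A **search** takes a state $s$ and any table $V\in\mathbb R^X$, and returns a number within $\zeta$ of $(TV)(s)$. The error may be chosen by an adversary who sees the entire past, including past random choices, but not future ones. We count searches only.

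### 3.2 Potential-view Value Estimation

We maintain a table $h$ with $h\ge Th$, which implies $h\ge V^*$. For a unit $u>0$, define

$$c(s,t)=\frac{h(s)-r(s,t)-\gamma h(t)}{u}\in[0,\infty],\qquad W=\frac{h-V^*}{u}\ge0. \tag{1}$$

The Bellman equation gives

$$W(s)\le c(s,t)+\gamma W(t)\qquad\text{for all }s,t. \tag{2}$$

A search with the table $h-u\pi/\gamma$ reveals

$$\min_t\{c(s,t)+\pi(t)\} \tag{3}$$

up to error $\zeta/u$, for any $\pi\in\mathbb R^X$.

We say that $\pi:Y\to\mathbb R$ has **slack $\kappa$ on $Y\subseteq X$** if

$$\pi(s)+\kappa\le c(s,t)+\pi(t)\qquad\text{for all }s,t\in Y.$$

Its *reduced lengths* $\ell(s,t)=c(s,t)+\pi(t)-\pi(s)-\kappa$ are then nonnegative. We write $\operatorname{osc}\pi=\max\pi-\min\pi$ and $z^+=\max(z,0)$.

## 4 Method

Section 4.1 describes how forward searches propagate values backward. Section 4.2 states the results, and Section 4.3 assembles the full algorithm.

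### 4.1 Backward Propagation by Forward Search

Suppose $\pi$ has a given slack, and we want to raise it as far as possible below a ceiling $b$. Usually one runs Dijkstra's algorithm backward from the states where the ceiling binds. That requires predecessors.

We instead explore forward from a random state $v$ and add a **tent**

$$\tau(t)\approx\big(R-\operatorname{dist}_\ell(v,t)\big)^+.$$

Adding a tent preserves the slack. If $\pi(v)$ is much more than $R$ below its final value, the tent also fits under the ceiling. It then makes progress at every explored state.

The difficulty is that we cannot recognize such roots in advance, and a useless exploration may cost $n$ searches. We therefore abort at random. An exploration that holds $i$ states may take one more with probability $i/(i+1)$. Its expected cost is polylogarithmic. A tent on $m$ states survives with probability $1/m$, so **every root produces a tent of expected size exactly one**. A useful root is thus worth about as much as one successful single-state update, however many other states must move with it.

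**Algorithm 1: Raising a potential**

```python
def Raise(Y, kappa, pi, ceiling):
    for _ in range(len(Y) * polylog):
        v, rho = random_state(Y), random_power_of_two()
        tau = Tent(Y, reduced_lengths(pi, kappa), v, rho)  # zero if aborted
        if all(pi + tau <= ceiling):
            pi = pi + tau
    return pi
```

### 4.2 Theoretical Analysis

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. In the deterministic model of Section 3.1, let $\varepsilon\in(0,H]$, $\beta\in(0,1)$ and $L=\lceil\log_2(nH^2/(\varepsilon\beta))\rceil+4$. Suppose that*

$$\zeta\le \frac{c_0\,\varepsilon}{HL^4}.$$

*Then a randomized algorithm uses $O(nL^{17})$ searches in expectation and outputs $\hat V\ge V^*$ such that $\hat V\le V^*+\varepsilon$ with probability at least $1-\beta$.*

The bound does not depend on the number of actions. It needs no assumption on gaps, mixing, or the cycle structure. The same tools handle undiscounted problems.

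**Theorem 2.** *Let $M\ge1$, and let $w:X\times X\to\{-M,\dots,M\}\cup\{\infty\}$ be unknown integer costs with no negative cycle. Suppose that a query $(s,\pi)$ returns $\min_t\{w(s,t)+\pi(t)\}$ exactly. Put $L=\lceil\log_2(nM/\beta)\rceil+4$. The exact distances from all states to a given goal set can be computed, with probability at least $1-\beta$, using $O(nL^{12})$ queries in expectation.*

Appendix A contains the complete proofs. We have not optimized the exponents.

### 4.3 The Complete Framework

Tents alone do not handle discounting. To replace $h$ by $h-u\psi$, we need

$$\psi(s)\le c(s,t)+\gamma\psi(t). \tag{4}$$

A tent satisfies this only with $\gamma$ replaced by $1$. The missing term $(1-\gamma)\psi(t)$ must be paid for with positive slack.

By (2), the unknown error $W$ itself has large slack on any region where it is large. This motivates a procedure $\mathsf{Solve}$: if some function with large slack exists on a region, it finds one with a quarter of that slack. It splits the region into overlapping pieces, solves them recursively, and merges the results using Algorithm 1. The merge is designed to work with approximate searches.

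The full algorithm repeats three steps:

1. Grow a randomly aborted tent from a random state.
2. Run $\mathsf{Solve}$ on the support of the tent.
3. Combine the tent with the resulting potential, and lower $h$.

After $n\cdot\mathrm{polylog}$ repetitions, the bound on $h-V^*$ has been halved.

## 5 Toy Cases

### 5.1 A Corridor in Unknown Order

This example only illustrates Algorithm 1, so we use idealized tents with exact distances. Take a corridor with zero-cost moves $i\to i-1$ and hidden numbering. Every potential must rise from $0$ to $1$.

A single-state update can raise only the first unfinished state. Updates at random states therefore take about $n^2$ searches.

Now start a tent of height $1$ at the $m$-th unfinished state. It covers $m$ states and survives with probability $1/m$. If $q$ states are unfinished, one trial finishes $q/n$ states in expectation. Hence $O(n\log n)$ trials suffice, and each visits $O(\log n)$ states in expectation.

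### 5.2 Tightness

**Proposition 3.** *The following hold even when every state has only a self-loop.*

1. *For $\varepsilon<H/2$, reaching accuracy $\varepsilon$ with probability $3/4$ takes at least $n/2$ expected searches on some instance.*
2. *If $\zeta\le1/2$ and $\varepsilon<\zeta H$, no algorithm reaches accuracy $\varepsilon$ with probability above $1/2$ on every instance.*
3. *On some instance, exact updates $V(s)\leftarrow(TV)(s)$ from $V=0$ need at least $n(H-1)\ln(H/\varepsilon)$ searches in any order.*

*Proof.* For (1), draw the rewards independently and uniformly from $\{0,1\}$. If some state is never searched, the conditional success probability is at most $1/2$. So all states are searched with probability at least $1/2$.

For (2), let all rewards be $0$, or let all be $2\zeta$. In both cases the adversary answers as if they were $\zeta$. The two optimal values differ by $2\zeta H$.

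For (3), let all rewards be $1$. After $j$ updates a state has error $\gamma^jH$, and $\ln(1/\gamma)\le1/(H-1)$. ∎

## 6 Conclusion and Limitation

For deterministic single-agent tabular problems, the cost of a single backward pass can be matched up to polylogarithmic factors, despite cycles, an unknown order and small adversarial search errors.

The result has several limitations. The algorithm modifies the leaf table, and searches must remain accurate on those modified tables. We do not show that MCTS with a small simulation budget has this accuracy. The searches are highly sequential, so the tension between reuse and batching observed in ReZero remains. The exponent in Theorem 1 is far too large for practice, and we report no experiments. Stochastic transitions, opponents and neural value functions are not covered.

## References

- Bernstein, A., Nanongkai, D., Wulff-Nilsen, C. Negative-weight single-source shortest paths in near-linear time. FOCS, 2022.
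- Blikstad, J., van den Brand, J., Efron, Y., Mukhopadhyay, S., Nanongkai, D. Nearly optimal communication and query complexity of bipartite matching. FOCS, 2022.
- Chazelle, B., Rubinfeld, R., Trevisan, L. Approximating the minimum spanning tree weight in sublinear time. SIAM J. Comput., 2005.
- Chen, X., Li, Y., Yannakakis, M. Computing a fixed point of contraction maps in polynomial queries. STOC, 2024.
- Dai, P., Mausam, Weld, D., Goldsmith, J. Topological value iteration algorithms. JAIR, 2011.
- Goyal, V., Grand-Clément, J. A first-order approach to accelerated value iteration. Operations Research, 2023.
- Haeupler, B., Jiang, Y., Saranurak, T. Deterministic negative-weight shortest paths in nearly linear time via path covers. STOC, 2026.
- Jiang, S., Kapralov, M., Li, L., Sidford, A. Generalized flow in nearly-linear time on moderately dense graphs. arXiv:2510.17740, 2025.
- Koenig, S., Likhachev, M. Adaptive A*. AAMAS, 2005.
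- Lee, J., Ryu, E. Accelerating value iteration with anchoring. NeurIPS, 2023.
- Lee, S. Y., Choi, S., Chung, S.-Y. Sample-efficient deep reinforcement learning via episodic backward update. NeurIPS, 2019.
- Leighton, T., Rao, S. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. JACM, 1999.
- Li, J. Deterministic padded decompositions and negative-weight shortest paths. arXiv:2511.07859, 2025.
- Madani, O., Thorup, M., Zwick, U. Discounted deterministic Markov decision processes and discounted all-pairs shortest paths. ACM Trans. Algorithms, 2010.
- Moore, A., Atkeson, C. Prioritized sweeping. Machine Learning, 1993.
- Nisan, N. The demand query model for bipartite matching. arXiv:1906.04213, 2019.
- Schrittwieser, J., et al. Mastering Atari, Go, chess and shogi by planning with a learned model. Nature, 2020.
- Schrittwieser, J., et al. Online and offline reinforcement learning by planning with a learned model. NeurIPS, 2021.
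- Xuan, C., Niu, Y., Pu, Y., Hu, S., Liu, Y., Yang, J. ReZero: Boosting MCTS-based algorithms by backward-view and entire-buffer reanalyze. arXiv:2404.16364, 2024.

## A Proof Materials

### A.1 Conventions and Probes

Fix an integer $L\ge4$ with $n\le2^L$, and set

$$\xi=\frac1{8L},\qquad \eta=\frac1{80L},\qquad \Lambda=100L^2,\qquad k=1+\frac{64\Lambda}{\eta},\qquad K=8k.$$

Thus $k$ and $K$ are $\Theta(L^3)$.

In Lemmas A–F, the costs $c\ge0$ are fixed and one search returns (3) within $\xi$. All radii and ranges of potentials will be at most $2^{O(L)}$.

Probabilities and expectations are conditional on the history before the call, and the bounds hold against every adversary. "With high probability" (w.h.p.) means with probability at least $1-2^{-CL}$. The constant $C$ can be made as large as needed at the price of a constant factor in cost.

For $U\subseteq X$, $\pi:U\to\mathbb R$ and $z\in\mathbb R$, one search estimates

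$$m_z(U)=\min\Big\{z,\ \min_{t\in U}\big(c(s,t)+\pi(t)\big)\Big\} \tag{5}$$

within $\xi$. To do so, extend $\pi$ by $z$ outside $U$ and truncate the answer at $z$. This is valid because $c\ge0$.

**Lemma A (probe).** *Given $s,U,\pi$ and a threshold $y$, we can use $O(L)$ searches either to certify that $c(s,t)+\pi(t)>y$ for all $t\in U$, or to return $t\in U$ with $c(s,t)+\pi(t)\le y+\frac12$.*

*Proof.* Take $z=y+1$. If the estimate of $m_z(U)$ exceeds $y+\xi$, the first conclusion holds. Otherwise $m_z(U)\le y+2\xi$.

In that case, repeatedly halve $U$ and keep the half with the smaller estimate. Each step increases $m_z$ by at most $2\xi$. The final singleton has $m_z\le y+2\xi(L+1)\le y+\frac12<z$. ∎

By shifting the threshold, we can probe the reduced lengths $\ell$ of any known potential in the same way.

### A.2 Tents

**Exploration.** Let $\ell\ge0$ be reduced lengths on $Y$, and let $v\in Y$. Put $\lambda_0=0$ and $\lambda_j=2^{j-2}$ for $j\ge1$.

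Settle $v$ with label $g(v)=0$. Each settled state $s$ creates events $(s,j)$ at times $g(s)+\lambda_j$, for $j\ge0$. Events are processed in order of time. At event $(s,j)$, repeatedly probe from $s$ into the unsettled part of $Y$ with threshold $\lambda_{j+1}$. Settle each returned state $t$ with $g(t)=g(s)+\lambda_j$. The event ends when no state is returned.

Exploring *to radius $R$* means processing all events with time less than $R$. Put $\tau=R-g$ on the settled states and $\tau=0$ elsewhere. We claim that

$$\tau(s)\le\ell(s,t)+\tau(t)\qquad\text{for all }s,t\in Y. \tag{6}$$

This is immediate unless $\ell(s,t)<\tau(s)$. In that case, choose $j$ with $\lambda_j\le\ell(s,t)<\lambda_{j+1}$. Event $(s,j)$ has time less than $R$, and $t$ is settled by the end of it. Hence $g(t)\le g(s)+\ell(s,t)$, which gives (6).

A state $t$ returned at event $(s,j)$ has $\ell(s,t)\le\lambda_{j+1}+\frac12\le2\lambda_j+1$. Consequently,

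$$\text{each settled }t\text{ is reached from }v\text{ by a walk in }Y\text{ with }\sum(\ell-1)^+\le2g(t)<2R. \tag{7}$$

Each probe settles a state or ends an event, and each state has $O(L)$ processed events. The cost is therefore $O(L^2)$ searches per settled state.

**Lemma B ($\mathsf{Tent}$).** *For $\rho>0$, the procedure $\mathsf{Tent}(Y,\ell,v,\rho)$ uses $O(L^3)$ expected searches and returns $\tau:Y\to[0,\Lambda\rho]$ satisfying (6). With $B=\{\tau>0\}$ and $B^\circ=\{\tau\ge\rho\}$:*

1. *Each $t\in B$ is reached from $v$ by a walk in $Y$ with $\sum(\ell-1)^+\le2\Lambda\rho$.*
2. *$|B|\le(1+\eta)|B^\circ|$.*
3. *$\mathbb E|B|=1$, and hence $\mathbb E|B^\circ|\ge\frac12$.*

*Proof.* Let $B_j$ be the settled set at radius $j\rho$. Stop at the first $j\ge2$ with $|B_j|\le(1+\eta)|B_{j-1}|$, and return the function $\tau$ for radius $j\rho$.

Since $(1+\eta)^{L/\eta}\ge2^L\ge n$, we stop with $j\le L/\eta+1\le\Lambda$. Also $B_{j-1}\subseteq B^\circ$. Together with (7), this gives items 1 and 2.

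Now add the abort rule. Whenever $i$ states are settled and another is about to be settled, toss a fresh coin. Continue with probability $i/(i+1)$, and otherwise return $\tau=0$. The zero function satisfies (6) and items 1 and 2.

Consider the number of settled states, replaced by $0$ after an abort. It starts at $1$, each coin preserves its conditional expectation, and there are at most $n-1$ coins. Its final value is $|B|$, which proves item 3.

Finally, at least $i$ states are settled with probability at most $1/i$. The expected number settled is thus $O(L)$. ∎

### A.3 Raising a Potential

**Lemma C ($\mathsf{Raise}$).** *Let $\pi_0$ have slack $\kappa$ on $Y$, and let $b$ satisfy $0\le b-\pi_0\le2^{O(L)}$. With $O(|Y|L^7)$ expected searches, we obtain $\pi$ with slack $\kappa$ on $Y$ and $\pi_0\le\pi\le b$. For any fixed $f\le b$ with slack $\kappa+1$ on $Y$, w.h.p. $\pi\ge f-1$.*

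*Proof.* Run Algorithm 1. Choose $v$ uniformly from $Y$, and choose $\rho$ uniformly from the $O(L)$ powers of two between $1/(12\Lambda n)$ and $1+\max(b-\pi_0)$. By (6), adding a tent preserves slack $\kappa$. The ceiling is checked explicitly.

Let $e=f-\pi$ and $\Phi=\sum_{s\in Y}e(s)^+$. The quantity $\Phi$ never increases. The slack of $f$ gives

$$e(s)\le\ell(s,t)-1+e(t).$$

Suppose $e(v)\ge1/(2n)$. One of the available scales satisfies $3\Lambda\rho\le e(v)<6\Lambda\rho$. For this scale, item 1 of Lemma B gives $e\ge\Lambda\rho\ge\tau$ on $B$. Hence $\pi+\tau\le f\le b$ on $B$, and the tent is accepted. It lowers $\Phi$ by $\sum\tau\ge\rho|B^\circ|$. The expected decrease, given this root and scale, is at least $e(v)/(12\Lambda)$.

While $\Phi>1$, the states with $e(v)\ge1/(2n)$ carry at least half of $\Phi$. Averaging over roots and scales, each trial multiplies $\mathbb E[\Phi\,\mathbf 1\{\Phi>1\}]$ by at most $1-\Omega(1/(|Y|L^3))$.

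Initially $\Phi\le2^{O(L)}$. After $O(|Y|L^4)$ trials, Markov's inequality gives $\Phi\le1$ w.h.p. Each trial costs $O(L^3)$ expected searches. ∎

### A.4 Splitting a Region

A **witness for $(Y,D)$** is a function on $Y$ with slack $K$ and oscillation at most $D$.

In Sections A.4 and A.5, assume $D\ge K/4$ and put $\rho=D/(32\Lambda)$. A **split** of $Y$ is a function $x:Y\to[0,\rho]$ with

$$x(s)\le c(s,t)+1+x(t)\qquad\text{for all }s,t\in Y. \tag{8}$$

Its two *sides* are $\{x>0\}$ and $\{x<\rho\}$. They cover $Y$ and may overlap.

**Lemma D ($\mathsf{Split}$).** *Let $N=|Y|\ge2$. A procedure using $O(NL^8)$ expected searches w.h.p. returns one of the following, and otherwise reports failure:*

- *a split of $Y$ with sides $Y_1,Y_2$, in which case we put $Y_3=\emptyset$;*
- *a split of $Y$ with sides $Y_1,Z$, and a split of $Z$ with sides $Y_2,Y_3$.*

*In either case $|Y_1|,|Y_2|\le11N/12$ and $\sum_i|Y_i|\le(1+2\eta)N$. Any fixed witness for $(Y,D)$ w.h.p. restricts to a witness for $(Y_3,D/2)$.*

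*Proof.* Let $R=D/16=2\Lambda\rho$, and let $\operatorname{dist}$ denote distance in $Y$ under $c$. Call $v$ *central* if both $\{t:\operatorname{dist}(v,t)\le R\}$ and $\{t:\operatorname{dist}(t,v)\le R\}$ have at least $N/12$ elements. One attempt tries the following two methods.

**Carving.** Start with $x=0$, and perform at most $30N$ trials. In each trial, let $Y'=\{x<\rho\}$, choose $v$ uniformly from $Y'$, and call $\mathsf{Tent}(Y',c+1,v,\rho)$. If $|B|\le N/4$, replace $x$ on $Y'$ by $\max\{x,\min(\rho,\tau)\}$. Stop with success once $|\{x=\rho\}|\ge N/4$.

Each update preserves (8). For edges within $Y'$, use (6). For edges into $Y\setminus Y'$, use $x(t)=\rho$. For edges out of $Y\setminus Y'$, the left side of (8) is unchanged and the right side does not decrease.

The accepted sets $B^\circ$ are disjoint, so $|\{0<x<\rho\}|\le\eta N$. At success, $|\{x=\rho\}|$ lies between $N/4$ and $N/2$. Both sides then have at most $3N/4$ states.

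We show that carving succeeds with probability at least $1/2$ if fewer than $N/12$ states are central. Put $N'=|Y'|$. Call $v\in Y'$ *light* if at most $N/4$ states $t\in Y'$ have $\operatorname{dist}(v,t)\le R$.

Suppose fewer than $N'/15$ states are light. Then more than $\frac7{30}NN'$ pairs $(v,t)$ in $Y'$ have $\operatorname{dist}(v,t)\le R$. Endpoints $t$ that occur in fewer than $N/12$ pairs account for at most $NN'/12$ of them. Every other endpoint accounts for at most $N'$, so there are more than $\frac9{60}N$ other endpoints. Fewer than $\frac4{60}N$ of these are light, and the rest are central. This gives more than $N/12$ central states, a contradiction.

So a random root is light with probability at least $1/15$. Its tent is then accepted, by item 1 of Lemma B. Until success, $|\{x=\rho\}|$ therefore grows by at least $1/30$ per trial in expectation. It never exceeds $N/2$, so the probability of no success in $30N$ trials is at most $1/2$.

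**Pivoting.** Choose $v$ uniformly from $Y$. Explore from $v$ with lengths $c$ to radius $2R$, without aborting, and obtain $\tau$. Also run $\mathsf{Raise}$ with $\kappa=0$, $\pi_0=0$, $b(v)=0$ and $b=D$ elsewhere, and call its output $y$. By (6) and the slack of $y$,

$$\tau(t)\ge2R-\operatorname{dist}(v,t),\qquad y(t)\le\operatorname{dist}(t,v).$$

Declare success if both $\{\tau\ge R\}$ and $\{y\le R\}$ have at least $N/12$ elements. This happens whenever $v$ is central.

Since $R/\rho\ge1/\eta$, we can choose $a\in\{0,\rho,\dots,R-\rho\}$ and $a'\in\{R,R+\rho,\dots,2R-\rho\}$ with

$$|\{a<\tau<a+\rho\}|\le\eta N,\qquad |\{a'<y<a'+\rho\}|\le\eta N.$$

Let $x$ and $x'$ be $\tau-a$ and $y-a'$, clipped to $[0,\rho]$. Both satisfy (8). Set

$$Y_1=\{x<\rho\},\quad Z=\{x>0\},\quad Y_2=Z\cap\{x'>0\},\quad Y_3=Z\cap\{x'<\rho\}.$$

The set $Y_1$ omits $\{\tau\ge R\}$, and $Y_2$ omits $\{y\le R\}$. With the choice of $a$ and $a'$, this gives the size bounds.

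Let $f$ be a witness. By (7), $f\ge f(v)-4R$ on $Z$. Since $f-f(v)\le b$, Lemma C gives $f-f(v)\le y+1$ w.h.p. On $Y_3$ we have $y<2R$. Hence $f$ has oscillation at most $6R+1\le D/2$ on $Y_3$.

Whatever the number of central states, an attempt succeeds with probability at least $1/12$. It costs $O(NL^7)$ expected searches. We make $O(L)$ attempts and stop at the first success. ∎

### A.5 Merging Potentials

**Lemma E ($\mathsf{Merge}$).** *Let $x$ be a split of $Y$. Suppose that on each side we are given a potential with slack $\kappa\in[1,K/2]$ and oscillation at most $2D$. With $O(|Y|L^{10})$ expected searches, we either report failure or return a potential on $Y$ with slack $(1-2\eta)\kappa$ and oscillation at most $2D$. If $(Y,D)$ has a witness, then w.h.p. there is no failure.*

*Proof.* We construct $0=p_0\ge p_1\ge\dots\ge p_{2k}$ on $Y$. Let $S_i=\{x>0\}$ for odd $i$, and $S_i=\{x<\rho\}$ for even $i$.

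For $s\in S_i$, write $m(s)=\min_{t\in Y}\{c(s,t)+p_{i-1}(t)\}$. Let $\hat m(s)$ be its estimate from (5) with $z=\kappa+1$, and put $b(s)=\min\{p_{i-1}(s),\hat m(s)-\kappa-\frac12\}$. Since $p_{i-1}\le0$,

$$\min\{p_{i-1}(s),m(s)-\kappa-1\}\le b(s)\le\min\{p_{i-1}(s),m(s)-\kappa\}. \tag{9}$$

Shift the given potential on $S_i$ so that its maximum is $\min b$, and run $\mathsf{Raise}$ with ceiling $b$. Let $p_i$ be the output on $S_i$, and let $p_i=p_{i-1}$ elsewhere. Report failure if $p_i<-2D$ anywhere. This also keeps all ranges $O(D)$.

By construction,

$$p_i(s)+\kappa\le c(s,t)+p_i(t)\qquad\text{for all }s\in S_i,\ t\in Y. \tag{10}$$

For $t\in S_i$, this is the slack of the output. For $t\notin S_i$, it follows from (9).

Suppose $f$ is a witness, normalized so that $\max f=0$. If $p_{i-1}\ge f-(i-1)$, then (9) and $K\ge\kappa+1$ give $b\ge f-(i-1)$. Lemma C then gives $p_i\ge f-i$ w.h.p. Since $2k=K/4\le D$, w.h.p. no failure occurs.

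Now assume that no failure was reported, whether or not a witness exists. For $1\le j\le k$, define

$$P_j=p_{2j-1}+\eta j\rho,\qquad Q_j=p_{2j}+\eta(j\rho+x),\qquad F=\min_{j}\min(P_j,Q_j).$$

Because $\eta(k-1)\rho=2D$, we have $Q_k\ge\eta\rho\ge P_1$. So the minimum is always attained by some $P_j$, or by some $Q_j$ with $j<k$.

Fix $s,t\in Y$ and abbreviate $c=c(s,t)$. We use (10) and the monotonicity of the sequence $p_i$.

- If $F(t)=P_j(t)$ and $x(s)>0$, then $P_j(s)\le c-\kappa+F(t)$.
- If $F(t)=P_j(t)$ and $x(s)=0$, then $Q_j(s)\le c-\kappa+F(t)$.
- If $F(t)=Q_j(t)$ with $j<k$, use $Q_j(s)$ when $x(s)<\rho$, and $P_{j+1}(s)$ when $x(s)=\rho$. Either one is at most $c-\kappa+p_{2j}(t)+\eta(j\rho+x(s))$. By (8), this is at most $c-\kappa+F(t)+\eta(c+1)$.

In every case,

$$F(s)+\kappa-\eta\le(1+\eta)c+F(t).$$

Thus $F/(1+\eta)$ has slack $(\kappa-\eta)/(1+\eta)\ge(1-2\eta)\kappa$. Its oscillation is at most $2D$, since $-2D\le F-\eta\rho\le0$. ∎

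### A.6 The Recursion

**Lemma F ($\mathsf{Solve}$).** *For $0<D\le2^LK$, the procedure $\mathsf{Solve}(Y,D)$ uses $O(|Y|L^{11})$ expected searches. It either reports failure or returns a potential on $Y$ with slack $K/4$ and oscillation at most $2D$. If $(Y,D)$ has a witness, it succeeds with probability at least $1/2$.*

*Proof.* Suppose first that $|Y|\le1$ or $D<K/4$. Probe from each $s\in Y$ into $Y$, with $\pi=0$ and threshold $K/2$. If any state is returned, report failure. Otherwise return the zero function, which has slack $K/2$. A witness would force $c\ge3K/4>K/2+\frac12$ throughout $Y$, so in that case there is no failure.

In all other cases, apply Lemma D. Recurse on $(Y_1,D)$, $(Y_2,D)$ and $(Y_3,D/2)$. Combine the results by one or two applications of Lemma E, each time using the smaller of the two guaranteed slacks. If any call fails, report failure.

Along a branch of the recursion, the size shrinks by a factor $11/12$ at most $8L$ times, and $D$ halves at most $L+3$ times. So the depth is at most $10L$. The final slack is at least

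$$\frac K2(1-2\eta)^{20L}\ge\frac K2(1-40L\eta)=\frac K4.$$

The total size of the sets at any level is at most $(1+2\eta)^{10L}|Y|\le2|Y|$. Summing the costs in Lemmas D and E over the levels gives $O(|Y|L^{11})$. None of these bounds requires a witness.

If there is a witness, it restricts to a witness for each child and for each merge, unless one of the w.h.p. conclusions fails. There are $O(nL)$ calls, so a union bound finishes the proof. ∎

### A.7 Proof for Theorem 1

Start with $h\equiv H$. Then $h\ge Th$ and $h-V^*\le H$. Run one phase for each $\Delta=H,H/2,\dots$ with $\Delta>\varepsilon$. There are at most $L$ phases.

In a phase, use (1) with $u=\Delta/(4KH)$. Choose $c_0$ so that $\zeta\le\varepsilon/(32LKH)$, which is possible since $K=\Theta(L^3)$. Then $\zeta/u\le\xi$, so the lemmas apply. Put

$$D_0=\frac{KH}{16\Lambda},\qquad \theta=\frac{D_0}{L+3},\qquad \rho_0=\frac\theta\Lambda,\qquad \alpha=\frac{\rho_0}{8D_0}.$$

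These satisfy $D_0\le2^LK$, $\alpha\le\frac12$ and $\alpha K/4=\theta/(2H)$.

**One trial.** Choose $v$ uniformly from $X$. Let $\tau=\mathsf{Tent}(X,c,v,\rho_0)$, with support $B$. If $B$ is nonempty, call $\mathsf{Solve}(B,D_0)$. If this returns $\varphi$, shift it so that $-2D_0\le\varphi\le0$, and set

$$\psi=(\tau/2+\alpha\varphi)^+\ \text{ on }B,\qquad \psi=0\ \text{ elsewhere}.$$

Replace $h$ by $h-u\psi$. If $B$ is empty or $\mathsf{Solve}$ fails, leave $h$ unchanged. The next trial uses (1) with the current $h$.

We have $\psi\le\theta/2$ everywhere and $\psi\ge\rho_0/4$ on $B^\circ$. Since $\mathbb E|B|=1$, a trial costs $O(L^{11})$ expected searches.

**Every update is valid.** We verify (4), which is equivalent to $h\ge Th$ for the new table. It is immediate if $\psi(s)=0$, so assume $\psi(s)>0$.

If $t\notin B$, then (6) gives $\psi(s)\le\tau(s)\le c(s,t)$. If $t\in B$, then (6) and the slack of $\varphi$ give

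$$\psi(s)\le\left(\tfrac12+\alpha\right)c(s,t)-\frac{\alpha K}{4}+\psi(t)\le c(s,t)-\frac{\theta}{2H}+\psi(t)\le c(s,t)+\gamma\psi(t).$$

Hence $h\ge V^*$ at all times.

**Progress.** Assume that the phase starts with $h-V^*\le\Delta$, that is, $W\le4KH$. Consider a trial at which $W_{\max}:=\max W\ge2KH$, and let

$$\Psi=\sum_s2^{W(s)/\theta}.$$

Call $v$ *high* if $W(v)\ge W_{\max}-(L+1)\theta$. Since $n\le2^L$, the high states carry at least half of $\Psi$.

Suppose the root $v$ is high. For an edge $(s,t)$, put $z=W(s)-(c(s,t)-1)^+$. If $z\ge H$, then (2) gives

$$W(t)\ge\frac{z-1}{\gamma}\ge z.$$

We have $W(v)-2\theta\ge2KH-D_0\ge KH$. We can therefore apply this inequality inductively along the walks in item 1 of Lemma B. It gives

$$W\ge W(v)-2\theta\ge W_{\max}-D_0\ge KH\qquad\text{on }B.$$

By (2), $W(s)\le c(s,t)+W(t)-W(t)/H$. So $W$ has slack $K$ on $B$, and it is a witness for $(B,D_0)$.

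Conditional on the tent, $\mathsf{Solve}$ succeeds with probability at least $1/2$. Each $t\in B^\circ$ contributes at least $2^{W(v)/\theta}/4$ to $\Psi$. On success, this contribution is multiplied by at most $2^{-1/(4\Lambda)}\le1-1/(8\Lambda)$. Since $\mathbb E|B^\circ|\ge\frac12$, the expected decrease of $\Psi$ given $v$ is at least $2^{W(v)/\theta}/(128\Lambda)$. Averaging over $v$, the expected decrease is at least $\Psi/(256\Lambda n)$.

No coordinate of $W$ increases during a phase. Each trial therefore multiplies $\mathbb E[\Psi\,\mathbf 1\{W_{\max}\ge2KH\}]$ by at most $1-1/(256\Lambda n)$. At the start of the phase,

$$\Psi\le n\,2^{4KH/\theta}=2^{O(L^3)},$$

and $\Psi\ge1$ always. After $O(nL^5)$ trials, we thus have $W_{\max}<2KH$ except with probability $2^{-2L}$. This means $h-V^*\le\Delta/2$.

All phases succeed with probability at least $1-L2^{-2L}\ge1-\beta$, and we output $\hat V=h$. The expected number of searches is $L\cdot O(nL^5)\cdot O(L^{11})=O(nL^{17})$. ∎

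### A.8 Proof for Theorem 2

Maintain $\pi$ and $\mu>0$ with $w(s,t)+\pi(t)-\pi(s)\ge-\mu$, starting from $\pi=0$ and $\mu=M$. Put

$$u=\frac\mu K,\qquad c(s,t)=\frac{w(s,t)+\pi(t)-\pi(s)+\mu}{u}\ge0.$$

One query evaluates (3) exactly for these costs.

The weights $c-K$ are at least $-K$ and have no negative cycle. Let $f(s)$ be the least $(c-K)$-weight of a walk from $s$, allowing the empty walk. Then $f$ takes values in $[-nK,0]$ and has slack $K$. It is therefore a witness for $(X,nK)$.

Repeat $\mathsf{Solve}(X,nK)$ until it returns a potential $\varphi$. This takes at most two calls in expectation. The pair $(\pi+u\varphi,\ 3\mu/4)$ again satisfies the invariant. Stop at the first $\mu\le1/(4n)$. This takes $O(L)$ rounds and $O(nL^{12})$ expected queries, and it leaves $\operatorname{osc}\pi\le8nM$.

Let $b_0=0$ on the goal set and $b_0=2nM$ elsewhere. Let $d(s)$ be the minimum, over walks from $s$, of the $w$-weight plus the value of $b_0$ at the endpoint. If the goal set is reachable from $s$, then $d(s)$ is the required distance and is below $nM$. Otherwise $d(s)>nM$.

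Define $u$ and $c$ from the final $\pi$ and $\mu$. Run $\mathsf{Raise}$ with slack $0$ and ceiling $b=(b_0-\pi)/u$, starting from the constant $\min b$. Call the output $y$, and put $\hat d=\pi+uy$.

The function $(d-\pi)/u$ lies below $b$ and has slack $K$. Lemma C gives $\hat d\ge d-u$ with probability at least $1-\beta$.

Conversely, $\hat d\le b_0$ and $\hat d(s)\le w(s,t)+\mu+\hat d(t)$. Summing along an optimal simple path gives $\hat d\le d+n\mu$. Hence $|\hat d-d|\le\frac14$, and rounding recovers the integer-valued function $d$. ∎
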